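\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\F{\mathscr F}
\def\G{\mathscr G}
\def\S{\mathcal S}
\def\pb{\mathscr P}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\veps{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A sharp memory exponent for a family of optimal feedback control problems with regime-switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work we ask how much of the past an optimal feedback control has to use when the controlled system must have a strong solution. For every dimension $d\geq3$ and every $\beta>0$ we construct a convex, uniformly elliptic, Markovian problem with smooth data in which optimal feedback controls exist, but none of them is Markov. Along a sequence $h\to0$, each of them depends on the last $h$ units of time, beyond the current state and regime, by an amount at least $h^\beta$. For one of them this amount is at most $h^\beta$ for all small $h$. Both bounds hold up to powers of $|\log h|$. The upper bound is a general fact. In any dimension, a driftless equation whose diffusion matrix is bounded, boundedly invertible and H\"older of order $\gamma\in(1/2,1)$ becomes strongly well posed after adding a suitable, arbitrarily small, path dependent drift with exponent $\beta=(2\gamma-1)/(2-2\gamma)$.
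\end{abstract}

\section{Introduction}

This work studies how far existence theorems for optimal feedback controls can be strengthened. We use the framework of Shao \cite{Shao}. The system consists of a diffusion $(X_t)$ and a regime $(\Lambda_t)$, and one controls both the coefficients of the diffusion and the transition rates of the regime. An admissible control is a functional of the observed path of $(X_t,\Lambda_t)$ for which the system has a strong solution. Since the data are Markovian, one expects that an optimal control, when it exists, can be chosen as a function of $(t,X_t,\Lambda_t)$. We show that this is false, and in a family of examples we determine the order of the path dependence that cannot be removed.

For weak solutions the expectation is correct. Under a convexity condition, El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ} and Haussmann and Lepeltier \cite{HL} combined compactification with Krylov's selection theorem \cite{Kr73} to obtain optimal Markov controls. When the diffusion coefficient is uncontrolled, Lipschitz and nondegenerate, Markov controls also produce strong solutions; see Zvonkin \cite{Zv}, Veretennikov \cite{Ve} and, for switching systems, Ghosh, Arapostathis and Marcus \cite{GAM}.

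When the diffusion coefficient is controlled, the optimal closed loop equation may have no strong solution. Wang and Zhang \cite[Section 5.1.2]{WZ} derived such an example from Barlow's equation \cite{Ba}, and Cox and Robinson \cite{CR} found a degenerate one in the plane. For recent equations with additive noise and no strong solution, see Hess-Childs and Rowan \cite{HR} and Luo and Zhao \cite{LZ}. These works decide whether a given equation is strongly solvable. They do not address the structure of strong optimal controls in problems which have many optimal laws.

Our first purpose is to show that memory can create strong solutions. In Tsirelson's example \cite{Ts75} a bounded path dependent drift destroys strong solvability. We prove a statement in the opposite direction. Let $\sigma$ be bounded, with bounded inverse, and H\"older of order $\gamma\in(1/2,1)$. Then there is an arbitrarily small path dependent drift $\mathbf u$ for which
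\begin{equation}\label{closed}
\d X_t=\mathbf u(t,X)\,\d t+\sigma(X_t)\,\d B_t
\end{equation}
has a pathwise unique strong solution from a given initial point. Up to a logarithmic factor, only a part of size $h^\beta$ of this drift uses the last $h$ units of time, where
\begin{equation}\label{beta}
\beta=\frac{2\gamma-1}{2-2\gamma},\qquad\text{that is,}\qquad (1+\beta)(2-2\gamma)=1.
\end{equation}
The closest earlier work is that of Kulik and Scheutzow \cite{KS}. For $\gamma>1/2$ they use a small restoring drift to make the solution of a mollified equation follow a given weak solution, and they deduce uniqueness in law. We borrow this idea. What we add is a cascade of delayed corrections which converges to an exact strong solution, together with a proof that the noise can be recovered from that solution. The second point is what makes the drift a feedback.

Our second purpose is to prove that the exponent \eqref{beta} cannot be increased. For $d\ge3$ we consider the system $\d X_t=u_t\,\d t+v_t\,\d B_t$, with a smooth cost which vanishes exactly when $v_t$ equals a Weierstrass function of $X_t$ of order $\gamma$. If $\gamma>1/2$, optimal feedback controls exist. However, right after any given time, each of them departs from every rule based on the current state and on information available at that time, and does so at the rate $h^\beta$ up to logarithms. In particular, it does not help to use the control of the transition rates to store information in the regime. If $\gamma\le1/2$, there is no optimal strong control at all, so the existence statement of \cite[Theorem 2.3]{Shao} needs further hypotheses.

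For the lower bound we compare the responses of the system to two highly correlated noises, as in Tsirelson \cite{Ts97} and Le Jan and Raimond \cite{LR}. We remove the Markov part of the drift by Zvonkin's transformation. Then we adapt the argument of Dvoretzky and Erd\H os \cite{DE} on the rate of escape of a transient walk. This is where $d\geq 3$ is used. We do not treat the lower bound for $d\le2$, and we do not claim that the powers of the logarithms are optimal.

The rest of the paper has two parts. Section 2 describes the example, states the results and constructs the optimal feedback control. Section 3 proves the lower bounds. A property of the Weierstrass function is checked in the Appendix.

\section{Existence of optimal controls with memory}

\subsection{Framework and statement of the results}

Let $\S$ be a finite set, $U$ a compact subset of a Euclidean space, and $\pb(U)$ the set of probability measures on $U$ with the Wasserstein distance $W_1$. For matrices, $\|\cdot\|$ is the Hilbert--Schmidt norm. A control $\alpha=(\mu_t,\nu_t)_{t\in[s,T]}$ is a pair of measurable $\pb(U)$-valued processes, and the system is
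\begin{equation}\label{sys}
\begin{split}
\d X_t&=b(X_t,\Lambda_t,\mu_t)\,\d t+\sigma(X_t,\Lambda_t,\mu_t)\,\d B_t,\qquad X_s=x,\\
\d\Lambda_t&=\int\vartheta(X_t,\Lambda_{t-},\nu_{t-},z)\,\mathcal N(\d t,\d z),\qquad\qquad\ \Lambda_s=i.
\end{split}
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion and $\mathcal N$ is an independent Poisson random measure of finite intensity. The second equation is Skorokhod's representation of a jump process with rates $q_{jl}(X_t,\nu_t)$; see \cite[Section 2.2]{Shao}. We use only two of its properties. Its solutions are right-continuous step functions, and for constant $\nu$ and given continuous $X$ it is solved atom by atom.

The hypotheses (H1)--(H4) of \cite{Shao} require, besides the compactness of $U$, that $b,\sigma,q_{jl}$ be Lipschitz in the state and the control, and that the rates be bounded and conservative.

Let $(\G_t)$ and $(\F_t)$ be the completed filtrations generated by $(B,\mathcal N)$ and by $(X,\Lambda)$ respectively. Measurable adapted processes are always taken in progressive versions.

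\begin{definition}
A control, together with a solution of \eqref{sys}, is \emph{strong} if $(X,\Lambda,\mu,\nu)$ is $(\G_t)$-adapted. A strong control is an \emph{admissible feedback} if $(\mu,\nu)$ is also $(\F_t)$-adapted. It is \emph{Markov} if $(\mu_t,\nu_t)$ is a Borel function of $(t,X_t,\Lambda_t)$. The \emph{memory modulus} of an admissible feedback with bounded drift $u_t=b(X_t,\Lambda_t,\mu_t)$ is
\[
m_\alpha(h)=\int_{s+h}^T\E\Big|u_t-\E\big[u_t\,\big|\,\F_{t-h},X_t,\Lambda_t\big]\Big|\,\d t,\qquad 0<h<T-s.
\]
\end{definition}

Thus $m_\alpha\equiv0$ for a Markov control. If the control uses the current state and arbitrary observations delayed by at least $h_0$, then $m_\alpha(h)=0$ for $h\le h_0$.

We now describe the example. Fix $\gamma\in(0,1)$ and put
\begin{equation}\label{a}
a(x)=\frac32+\kappa\sum_{j=1}^d\sum_{n\geq0}2^{-\gamma n}\cos(2^nx_j),\qquad \kappa=\frac{1-2^{-\gamma}}{2d}.
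\end{equation}
This function is $\gamma$-H\"older with values in $[1,2]$. Let $a_n$ be a partial sum of \eqref{a} with $|a_n-a|\le1/n$. Take a smooth convex function $\chi$ which vanishes on $(-\infty,0]$ and is positive elsewhere, and set
\[
f_0(x,v)=\sum_{n\ge1}w_n\Big[\chi\Big(v-a_n(x)-\frac1n\Big)+\chi\Big(a_n(x)-v-\frac1n\Big)\Big].
\]
We choose the weights $w_n>0$ so small that the series and all its derivatives converge uniformly on $\R^d\times[1,2]$. Then $f_0$ is smooth, nonnegative, periodic in $x$ and convex in $v$, and $f_0(x,v)=0$ if and only if $v=a(x)$.

Let $U=\{(u,v)\in\R^d\times[1,2];\ |u|\le1\}$ and
\begin{equation}\label{ex}
\begin{gathered}
b(\mu)=\int u\,\mu(\d u,\d v),\qquad \sigma(\mu)=\Big(\int v^2\,\mu(\d u,\d v)\Big)^{1/2}I,\\
J(s,x,i,\alpha)=\E\int_s^T\!\!\int f_0(X_t,v)\,\mu_t(\d u,\d v)\,\d t .
\end{gathered}
\end{equation}
The set $\S$ and the bounded Lipschitz conservative rates are arbitrary. Hypotheses (H1)--(H4) hold, the system is uniformly elliptic, and $b$, $\sigma\sigma^\top$ and the running cost are affine in $\mu$.

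The Markov controls $\mu_t=\delta_{(0,a_n(X_t))}$, with constant $\nu$, are admissible, and their costs tend to zero. So the value is zero, both over strong controls and over admissible feedbacks. A control is optimal if and only if $\mu_t$ is carried by $\{v=a(X_t)\}$ for almost every $(t,\omega)$. In that case
\begin{equation}\label{opt}
\d X_t=u_t\,\d t+a(X_t)\,\d B_t,\qquad |u_t|\le1.
\end{equation}

Our main result is the following. We write $C^\theta$, $\theta>0$, for the usual H\"older classes.

\begin{theorem}\label{main}
Consider problem \eqref{ex} with $d\geq3$ and any $(s,x,i)\in[0,T)\times\R^d\times\S$. For $\gamma\in(1/2,1)$ define $\beta$ by \eqref{beta}.

$\mathrm{(a)}$ If $\gamma>1/2$, there is an optimal admissible feedback $\alpha$ with
\[
\limsup_{h\downarrow0}\frac{m_\alpha(h)}{h^\beta|\log h|^{1+\beta}}<\infty,
\]
whose drift has paths in $C^\theta([s,T])$ for every $\theta<\beta$.

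$\mathrm{(b)}$ If $\gamma>1/2$, every optimal admissible feedback $\alpha$ satisfies
\[
\limsup_{h\downarrow0}\frac{m_\alpha(h)}{h^\beta|\log h|^{-2\beta-8}}=\infty .
\]
In particular it is not Markov. Moreover, almost surely, there is no interval of positive length on which its drift agrees almost everywhere with a $C^\theta$ function, $\theta>\beta$.

$\mathrm{(c)}$ If $\gamma\le1/2$, no strong control is optimal.
\end{theorem}

Every $\beta\in(0,\infty)$ occurs. For instance, an optimal feedback with continuously differentiable drift exists if $\gamma>3/4$ and does not exist if $\gamma<3/4$.

Part (a) follows from a result on general H\"older coefficients. We write $(\F^X_t)$ for the completed filtration generated by $X$.

\begin{theorem}\label{reg}
Let $d\geq1$, $\gamma\in(1/2,1)$ and $\eta\in(0,1]$, and define $\beta$ by \eqref{beta}. Let $\sigma:\R^d\to\R^{d\times d}$ be bounded and $\gamma$-H\"older, with bounded inverse. Let $\xi$ be a random vector independent of $B$. Then there are continuous processes $X,u$ on $[0,T]$, adapted to the completed filtration of $(\xi,B)$, such that
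\begin{equation}\label{Xu}
X_t=\xi+\int_0^tu_r\,\d r+\int_0^t\sigma(X_r)\,\d B_r,\qquad |u_t|\le\eta,
\end{equation}
and the following hold.
\begin{itemize}
\item[$1^\circ$] $B$ and $u$ are $(\F_t^X)$-adapted.
\item[$2^\circ$] There is a constant $C$ such that, for all $t\le T$ and $h\in(0,1/2]$, $u_t$ is within $Ch^\beta|\log h|^{1+\beta}$ of an $\F^X_{t-h}$-measurable random vector (of zero, if $t\le h$).
\item[$3^\circ$] The paths of $u$ are in $C^\theta([0,T])$ for every $\theta<\beta$.
\item[$4^\circ$] If $\xi$ is deterministic, then $u_t=\mathbf u(t,X)$ for a predictable functional with $|\mathbf u|\le\eta$, and pathwise uniqueness holds for \eqref{closed} started at $\xi$.
\end{itemize}
\end{theorem}

\begin{remark}
The example concerns exact optimality, since smooth Markov controls are nearly optimal. It also uses the fact that the drift is free. If $\int|u|^2\d\mu$ is added to the running cost, the value is still zero, but no strong control attains it, by part (c) and by Theorem \ref{local} below with $F=0$.
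\end{remark}

\begin{remark}
Part (c) is incompatible with \cite[Theorem 2.3]{Shao} as stated. One gap in the proof given there is in Lemma 2.4, which infers the convergence of $\mu^{(n)}_t$ for almost every $t$ from the weak convergence of $\mu_t^{(n)}(\d u)\,\d t$. We take only the framework from \cite{Shao}.
\end{remark}

\subsection{Proofs of Theorem \ref{reg} and Theorem \ref{main}(a)}

We first fix the scales. Let $L>0$ be a H\"older constant of $\sigma$ and $C_0=L(2+2^{1+\beta})$. For $n\ge2$ put
\[
h_n=2^{-n},\qquad \delta_n=(48\,d\,C_0^2\,n\,h_n)^{1+\beta},\qquad \omega_n=C_0\delta_n^\gamma .
\]
By \eqref{beta},
\begin{equation}\label{scales}
h_n\omega_n^2=\frac{\delta_n^2}{48\,d\,n},\qquad 2^{-1-\beta}\le\frac{\delta_{n+1}}{\delta_n}\le\frac34,\qquad \frac{\delta_n}{h_n}\le Cn^{1+\beta}h_n^\beta .
\end{equation}
In this subsection, constants $C$ depend only on $d,\gamma,\sigma$ and the fixed kernels. Mollifying $\sigma$ at scale $\delta_n$ gives uniformly bounded functions $\sigma_n$ with
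\begin{equation}\label{moll}
\sup_x\|\sigma_n(x)-\sigma(x)\|\le L\delta_n^\gamma,\qquad \mathrm{Lip}(\sigma_n)\le C\delta_n^{\gamma-1}.
\end{equation}
Take a smooth probability density $k$ supported in $[1,2]$, and set
\[
k_n(r)=h_n^{-1}k(r/h_n),\qquad K_n(r)=\int_r^\infty k_n(v)\,\d v .
\]

\noindent\textbf{Proof of Theorem \ref{reg}.} The proof has four steps.

\textbf{Step 1.} We construct processes $Y^n$, each of which follows the previous one by means of a correction with delay $h_n$.

Let $n_0\geq2$ be an integer to be chosen, and let $Y^{n_0}$ solve $\d Y=\sigma_{n_0}(Y)\,\d B$, $Y_0=\xi$. For $n>n_0$ define successively
\begin{equation}\label{cascade}
\begin{split}
Y^n_t&=\xi+\int_0^t\sigma_n(Y^n_r)\,\d B_r+\sum_{l=n_0+1}^nA^l_t,\\
H^n_t&=\sigma_n(Y^n_t)-\sigma_{n-1}(Y^{n-1}_t),\qquad N^n_t=\int_0^tH^n_r\,\d B_r,\\
A^n_t&=-\int k_n(r)\,N^n_{(t-r)\wedge\tau_n}\,\d r .
\end{split}
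\end{equation}
Here $N^n_t=0$ for $t\le0$, and
\[
\tau_n=\inf\Big\{t\in[0,T];\ \max_{0\le r\le2h_n}|N^n_t-N^n_{t-r}|\geq\delta_n\Big\},\qquad\inf\emptyset=\infty.
\]
The path of $N^n$ on $[0,jh_n]$ determines $A^n$ on $[0,(j+1)h_n]$. Since $\sigma_n$ is Lipschitz, \eqref{cascade} is solved uniquely on one interval of length $h_n$ after another. The solution is adapted to $(\xi,B)$.

The process $A^n$ is smooth. Its derivative $u^n_t$ vanishes for $t\le h_n$, and otherwise is determined by $\xi$ and $(B_r)_{r\le t-h_n}$. The stopped process $N^n_{\cdot\wedge\tau_n}$ changes by at most $\delta_n$ over any time span $2h_n$, and the derivatives of $k_n$ have integral zero. Hence
\begin{equation}\label{un}
\Big|\frac{\d^j}{\d t^j}u^n_t\Big|\le C^{(j)}\,\delta_nh_n^{-1-j},\qquad j\geq0,
\end{equation}
with constants $C^{(j)}$ depending only on $k$. By \eqref{scales} we can fix $n_0$ so that $u=\sum_{n>n_0}u^n$ satisfies $|u|\le\eta$. Interpolation in \eqref{un} bounds the $C^\theta$ norm of $u^n$ by a multiple of $n^{1+\beta}h_n^{\beta-\theta}$. This proves $3^\circ$.

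\textbf{Step 2.} We show that $Y^n$ converges.

Put $D^n=Y^n-Y^{n-1}=N^n+A^n$. For $t\le\tau_n$ we have $D^n_t=\int k_n(r)(N^n_t-N^n_{t-r})\,\d r$. Together with \eqref{scales} and \eqref{moll}, this gives
\begin{equation}\label{apriori}
|D^n_t|\le\delta_n,\qquad \|H^n_t\|\le 2L\delta_n^\gamma+L\delta_{n-1}^\gamma\le\omega_n,\qquad t\le\tau_n\wedge T .
\end{equation}
Suppose that $\tau_n\le T$. Then, on one of the intervals $[jh_n,(j+3)h_n]$ with $0\le j\le2^nT$, some coordinate of $N^n_{\cdot\wedge\tau_n\wedge T}$ moves at least $\delta_n/(2\sqrt d)$ away from its value at $jh_n$. Its quadratic variation over this interval is at most $3h_n\omega_n^2$. The exponential martingale inequality and \eqref{scales} yield
\[
\p(\tau_n\le T)\le2d(2^nT+1)\exp\Big(-\frac{\delta_n^2}{24\,d\,h_n\omega_n^2}\Big)=2d(2^nT+1)\e^{-2n}.
\]
So the stopping times $\zeta_m=\inf_{n>m}\tau_n$ satisfy
\begin{equation}\label{zeta}
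\lim_{m\to\infty}\p(\zeta_m=\infty)=1 .
\end{equation}
By \eqref{apriori}, $Y^n$ converges uniformly, almost surely, to an adapted process $X$. Since $\sigma_n(Y^n)\to\sigma(X)$ boundedly, we can pass to the limit in \eqref{cascade} and obtain \eqref{Xu}.

\textbf{Step 3.} We recover $B$ from $X$.

Call a process \emph{observable} if it is $(\F^X_t)$-progressive. The integral of a bounded observable process against $\d X$ is observable, as one sees by approximation with simple integrands. Fix a large $m>n_0$ and put $t_j=jh_m\wedge T$. We prove by induction on $j$ that
\begin{equation}\label{claim}
\text{some continuous observable process $\bar B$ equals $B$ on $[0,t_j\wedge\zeta_m]$.}
\end{equation}
This is trivial for $j=0$. Assume it for $j$.

The coarse part $\sum_{n_0<n\le m}u^n_t$ of the drift is a bounded Borel function of $t$, $\xi=X_0$ and $B_{\cdot\wedge(t-h_m)^+}$. Substituting $\bar B$ for $B$, we get a bounded observable process $\ell$ which equals this coarse part for $t\le t_{j+1}$, $t<\zeta_m$. For such $t$ and $n>m$, integration by parts gives
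\begin{equation}\label{true}
\begin{split}
D^n_t&=\int_0^tK_n(t-r)H^n_r\,\d B_r,\qquad u_t=\ell_t-\sum_{l>m}\int_0^tk_l(t-r)H^l_r\,\d B_r,\\
H^n_t&=\sigma_n\Big(X_t-\sum_{l>n}D^l_t\Big)-\sigma_{n-1}\Big(X_t-\sum_{l\geq n}D^l_t\Big).
\end{split}
\end{equation}
We solve these relations by an iteration which uses only $X$. Errors are measured by
\[
[\phi]=\sup_{t\le t_{j+1}}\big(\E\big[|\phi_t|^2\mathbf 1_{\{t<\zeta_m\}}\big]\big)^{1/2}.
\]
Suppose that $\hat u$ and $\hat H^n$, $n>m$, are observable and that, for some $\veps>0$,
\begin{equation}\label{iter}
|\hat u|\le1,\qquad\|\hat H^n\|\le\omega_n,\qquad[\hat u-u]\le\veps,\qquad[\hat H^n-H^n]\le\veps\omega_n .
\end{equation}
By \eqref{apriori}, the zero processes satisfy \eqref{iter} with $\veps=1$. Define the observable processes
\begin{gather*}
\hat B_t=\int_0^t\sigma(X_r)^{-1}(\d X_r-\hat u_r\,\d r)=B_t+\int_0^t\sigma(X_r)^{-1}(u_r-\hat u_r)\,\d r,\\
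\hat D^n_t=\int_0^tK_n(t-r)\hat H^n_r\,\d\hat B_r,\qquad \hat u^n_t=-\int_0^tk_n(t-r)\hat H^n_r\,\d\hat B_r .
\end{gather*}
The $L^2$ norms of $\hat D^n_t$ and $h_n\hat u^n_t$ are at most $C\omega_n\sqrt{h_n}\le C\delta_n$. Hence $\sum_n\hat D^n_t$ and $\sum_n\hat u^n_t$ converge absolutely, almost surely for each $t$; we set them to zero where they diverge. On $\{t<\zeta_m\}$,
\[
\hat D^n_t-D^n_t=\int_0^tK_n(t-r)\mathbf 1_{\{r<\zeta_m\}}\Big((\hat H^n_r-H^n_r)\,\d B_r+\hat H^n_r\sigma(X_r)^{-1}(u_r-\hat u_r)\,\d r\Big),
\]
and the same formula with $-k_n$ in place of $K_n$ gives $\hat u^n_t-u^n_t$. Both kernels vanish beyond $2h_n$, while $K_n\le1$ and $k_n\le C/h_n$. It\^o's isometry and \eqref{scales} therefore give
\begin{equation}\label{gain}
[\hat D^n-D^n]+h_n[\hat u^n-u^n]\le C\veps\,\omega_n\sqrt{h_n}\le C\veps\,\delta_n/\sqrt m .
\end{equation}

Now replace $\hat u$ and $\hat H^n$ by the projections of
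\[
\ell+\sum_{l>m}\hat u^l\qquad\text{and}\qquad\sigma_n\Big(X-\sum_{l>n}\hat D^l\Big)-\sigma_{n-1}\Big(X-\sum_{l\ge n}\hat D^l\Big)
\]
onto the centered balls of radii $1$ and $\omega_n$. Before $\zeta_m$ the true values lie in these balls, so the projections do not increase the errors. By \eqref{true}, \eqref{gain}, \eqref{moll} and \eqref{scales}, the new errors are at most
\[
\frac{C\veps}{\sqrt m}\sum_{l>m}\frac{\delta_l}{h_l}\le\frac{C\veps}{\sqrt m}\qquad\text{and}\qquad \frac{C\veps}{\sqrt m}\,\delta_n^{\gamma-1}\sum_{l\geq n}\delta_l\le\frac{C\veps}{\sqrt m}\,\omega_n .
\]
The constants do not depend on $m,j,n$ or $\veps$. So, for $m$ large, the new processes satisfy \eqref{iter} with $\veps/2$.

Repeat this indefinitely, and let $\bar u$ be the coordinatewise upper limit of the successive processes $\hat u$. It is bounded and observable. For each $t\le t_{j+1}$ it equals $u_t$ almost surely on $\{t<\zeta_m\}$. Hence $\int_0^\cdot\sigma(X)^{-1}(\d X-\bar u\,\d r)$ satisfies \eqref{claim} for $j+1$.

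By \eqref{claim} and \eqref{zeta}, $B_t$ is a limit in probability of $\F^X_t$-measurable random vectors. This proves $1^\circ$.

\textbf{Step 4.} We prove the remaining assertions.

By $1^\circ$, the sum $\sum_{h_n\geq h}u^n_t$ is $\F^X_{t-h}$-measurable for $t>h$, and it vanishes for $t\le h$. By \eqref{un} it differs from $u_t$ by at most
\[
C\sum_{h_n<h}n^{1+\beta}h_n^\beta\le Ch^\beta|\log h|^{1+\beta}.
\]
This is $2^\circ$.

Since $u$ is continuous and $(\F_t^X)$-adapted, it has the form $\mathbf u(t,X)$ with $\mathbf u$ predictable and $|\mathbf u|\le\eta$. The matrix $\sigma\sigma^\top$ is bounded, continuous and uniformly positive definite, so the driftless equation is unique in law \cite[Chapter 7]{SV}. By Girsanov's theorem so is \eqref{closed}. Uniqueness in law and the existence of a strong solution imply pathwise uniqueness, by Cherny \cite[Theorem 3.2]{Ch}. This proves $4^\circ$. \qed

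\medskip
\noindent\textbf{Proof of Theorem \ref{main}(a).} Apply Theorem \ref{reg} on $[s,T]$ with $\sigma=aI$ and $\xi=x$. Take $\mu_t=\delta_{(u_t,a(X_t))}$ and a constant $\nu$, and solve the second equation of \eqref{sys}. This control is strong, it is a feedback by $1^\circ$, and its cost is zero. The integrand of $m_\alpha(h)$ is at most twice the bound in $2^\circ$, and the regularity of the drift is $3^\circ$. \qed

\begin{remark}
The distant past is not needed. Given $h_0>0$, apply Theorem \ref{reg} on consecutive intervals of length $h_0$, taking for $\xi$ the final value on the preceding interval. The resulting optimal feedback uses only the last $h_0$ units of the path, and its memory modulus obeys the same bound.
\end{remark}

\section{Lower bound on the memory}

In this section we prove parts (b) and (c) of Theorem \ref{main}. Part (b) comes from the following pathwise statement, which covers all strong controls. For $\gamma>1/2$ put
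\[
\varphi(h)=h^{1+\beta}|\log h|^{-2\beta-6},\quad 0<h<1,\qquad\varphi(0)=0 .
\]
This function is increasing.

\begin{theorem}\label{local}
Let $d\geq3$ and $\gamma\in(1/2,1)$, and let $u$ be the drift of an optimal strong control for \eqref{ex}. Let $t_0\in[s,T)$, and let $F(t,y)$ be an $\R^d$-valued random field which is $\mathscr B(\R\times\R^d)\otimes\G_{t_0}$-measurable. Then
\begin{equation}\label{lower}
\limsup_{h\downarrow0}\frac1{\varphi(h)}\int_{t_0}^{t_0+h}|u_t-F(t,X_t)|\,\d t=\infty\qquad\text{almost surely.}
\end{equation}
\end{theorem}

In particular, an optimal drift cannot be a measurable function of $(t,X_t,\Xi_t)$ for any adapted right-continuous step process $\Xi$, whatever its state space. This excludes sampled and event-triggered memories with finitely many updates, as well as any memory stored in the regime.

We begin with a reduction. By a \emph{Brownian pair} on $[0,\tau]$, $0<\tau\le1$, we mean processes $(X,u)$, progressive for the completed filtration of $B$ alone, which satisfy \eqref{opt} with deterministic $X_0$.

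Consider an optimal strong control and a time $t_0$. The variable $\Theta=(B_{\cdot\wedge t_0},\mathcal N)$ is independent of the Brownian motion $B_{t_0+\cdot}-B_{t_0}$. Up to null sets, $(X_{t_0+\cdot},u_{t_0+\cdot})$ is a Borel function of these two objects, nonanticipating in the second, and $F$ is a Borel function of $(t,y,\Theta)$. The stochastic integral in \eqref{opt} is an almost sure limit of Riemann sums along a subsequence. So, by Fubini's theorem, fixing almost any value of $\Theta$ produces a Brownian pair and a deterministic $F$. It therefore suffices to prove \eqref{lower} for Brownian pairs, with $t_0=0$ and deterministic $F$. For part (c) it suffices to show that no Brownian pair exists.

Let $(X,u)$ be a Brownian pair and let $\tilde B$ be an independent Brownian motion. For $\veps\in(0,1)$ put
\[
\rho=1-\veps^{2\gamma},\qquad B'=\rho B+\sqrt{1-\rho^2}\,\tilde B .
\]
Let $(X',u')$ be the same functional of $B'$ as $(X,u)$ is of $B$. We work in the completed filtration $(\mathscr H_t)$ of $(B,\tilde B)$, in which $(X',u')$ satisfies \eqref{opt} with $B'$. As $\veps\to0$, $B'$ tends to $B$ uniformly and keeps the same law. Lusin's theorem thus gives
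\begin{equation}\label{stable}
\sup_{t\le\tau}|X_t-X'_t|\to0\ \text{ in probability},\qquad\E\int_0^\tau|u_t-u'_t|\,\d t\to0 .
\end{equation}
Set
\begin{gather*}
Z=X-X',\qquad R=(|Z|^2+\veps^2)^{1/2},\\
\lambda=\big(a(X)-a(X')\big)^2+2\veps^{2\gamma}a(X)a(X'),\qquad G=\lambda R^{-2\gamma}.
\end{gather*}
The martingale part of $Z$ has covariance $\lambda_tI\,\d t$, and $0\le G\le C$. From now on, the positive constants $c,C$ never depend on $\veps$. The next lemma says that $G$ is bounded below on average.

\begin{lemma}\label{window}
Let $\gamma\in(0,1)$. There are $c,C>0$ and $r_0\in(0,1)$, depending only on $d,\gamma,\tau$, with the following property. If $0<y\le r_0$ and $S\le\tau/2$ is a stopping time such that $R_t\le y$ for $t<S$, then
\[
\E\int_0^SG_t\,\d t\geq c\,\E S-Cy^2 .
\]
\end{lemma}

\begin{proof}
We require $r_0^2\le\tau/2$. Let $\varsigma\le\tau/2$ be a stopping time and write $r=R_\varsigma$. We first show that
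\begin{equation}\label{one}
\E\Big[\int_\varsigma^{\varsigma+r^2}G_t\,\d t\,\Big|\,\mathscr H_\varsigma\Big]\geq c\,r^2\qquad\text{on }\{r\le r_0\}.
\end{equation}
We argue conditionally on $\mathscr H_\varsigma$, and put $\bar x=X'_\varsigma$, $z=Z_\varsigma$. If $|z|\geq r/2$, Lemma \ref{weier} provides a vector $w$ with $|w|\le L_0r$ and
\[
|a(\bar x+z+w)-a(\bar x+w)|\geq c_0(r/2)^\gamma .
\]
If $|z|<r/2$, then $\veps\geq r/2$, and we take $w=0$. Let $L_a$ be the H\"older constant of $a$, and fix $\iota\in(0,1/4)$ with $2L_a(2\iota)^\gamma\le c_02^{-\gamma-1}$.

Let $t\in[r^2/2,r^2]$ and $\Gamma=a(\bar x)(B_{\varsigma+t}-B_\varsigma)$. By Gaussian scaling, the event $\{|\Gamma-w|\le\iota r\}$ has probability at least some $p_0=p_0(d,\gamma)>0$. Throughout $[\varsigma,\varsigma+r^2]$, both $X$ and $X'$ are within $Cr$ of $\bar x$ in $L^2$. Also, $B'-B$ has variance rate $2\veps^{2\gamma}\le2r^{2\gamma}$ in each coordinate. Hence the vectors
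\[
X_{\varsigma+t}-X_\varsigma-\Gamma,\qquad X'_{\varsigma+t}-X'_\varsigma-\Gamma
\]
have $L^2$ norms at most $Cr^{1+\gamma}$. If $r_0$ is small, Chebyshev's inequality shows that, with probability at least $p_0/2$,
\[
|X_{\varsigma+t}-(\bar x+z+w)|\le2\iota r,\qquad|X'_{\varsigma+t}-(\bar x+w)|\le2\iota r .
\]
On this event $R_{\varsigma+t}\le2r$. Moreover $\sqrt{\lambda_{\varsigma+t}}$ is at least $\frac12c_0(r/2)^\gamma$ in the first case, and at least $(r/2)^\gamma$ in the second. So $G_{\varsigma+t}\geq c$ on this event, and integration in $t$ gives \eqref{one}.

Now put $\varsigma_0=0$ and $\varsigma_{l+1}=\varsigma_l+R_{\varsigma_l}^2$, as long as $\varsigma_l<S$. The number of steps is bounded, because $R\geq\veps$. These intervals cover $[0,S)$ and exceed it by at most $y^2$. Since $\{\varsigma_l<S\}\in\mathscr H_{\varsigma_l}$, we can sum \eqref{one} over them. The excess contributes at most $Cy^2$.
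\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}(c).} Suppose that $\gamma\le1/2$ and that a Brownian pair exists. The function $z\mapsto(|z|^2+\veps^2)^{1-\gamma}$ has Laplacian at least
\[
(2-2\gamma)(d-2\gamma)(|z|^2+\veps^2)^{-\gamma}.
\]
Its gradient is bounded by $2$ where $|z|^2+\veps^2\le1$. Let $\veps<y\le r_0$ and $S=\inf\{t;R_t\geq y\}\wedge(\tau/2)$. It\^o's formula and Lemma \ref{window} give
\[
y^{2-2\gamma}\geq\E R_S^{2-2\gamma}\geq c\,\E S-Cy^2-2\,\E\int_0^\tau|u_t-u_t'|\,\d t .
\]
Letting $\veps\to0$ and using \eqref{stable}, we get $y^{2-2\gamma}\geq c\tau/2-Cy^2$. This is false for small $y$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{local}.} Let $(X,u)$ be a Brownian pair and let $F$ be deterministic. Projecting $F$ onto the unit ball does not increase $|u-F|$, so we may assume $|F|\le1$. Put
\[
e_t=u_t-F(t,X_t),\qquad e'_t=u'_t-F(t,X'_t).
\]
By Blumenthal's zero-one law, the upper limit in \eqref{lower} is almost surely constant. Assume that it is smaller than some $K\in(0,\infty)$. We shall contradict \eqref{stable}.

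\textbf{Step 1.} We remove the Markov part $F$ of the drift.

Fix $p>d+2$ so large that $\bar\gamma=1-(d+2)/p>\gamma$. Multiplying $F$ by the indicator of $\{t\le t_1,\ |y-X_0|\le1\}$ does not change the upper limit, for any $t_1>0$. So we may assume that the norm $\|F\|_p$ in $L^p((0,1)\times\R^d)$ is as small as we wish.

Since $a$ is uniformly continuous with values in $[1,2]$, and $|F|\le1$, the problem
\[
\partial_t\psi+\tfrac12a^2\Delta\psi+(F\cdot\nabla)\psi=-F,\qquad\psi(1,\cdot)=0,
\]
has a solution in $W^{1,2}_p((0,1)\times\R^d;\R^d)$ of norm at most $C(d,\gamma,p)\|F\|_p$; see \cite[Chapter 5]{Kr08}. This norm controls $\sup\|\nabla\psi\|$ and the $\bar\gamma$-H\"older constant of $\nabla\psi(t,\cdot)$, uniformly in $t$ \cite[Chapter II, Lemma 3.3]{LSU}. We may thus assume that both are at most $1/100$.

Put $\Phi(t,y)=y+\psi(t,y)$, $P_t=\nabla\Phi(t,X_t)$ and $P_t'=\nabla\Phi(t,X'_t)$. It\^o's formula holds for $W^{1,2}_p$ functions, $p\geq d+1$, of an It\^o process with bounded coefficients and uniformly nondegenerate diffusion \cite[Section 2.10]{Kr80}. It gives
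\begin{equation}\label{zvonkin}
\begin{split}
\Phi(t,X_t)-\Phi(t,X'_t)&=M_t+\int_0^t(P_re_r-P'_re'_r)\,\d r,\\
M_t&=\int_0^t\big(a(X_r)P_r\,\d B_r-a(X'_r)P'_r\,\d B'_r\big).
\end{split}
\end{equation}
Let $Q=(|M|^2+\veps^2)^{1/2}$, and define
\begin{gather*}
\zeta^0=\inf\Big\{t>0;\ \max\Big(\int_0^t|e_r|\,\d r,\int_0^t|e'_r|\,\d r\Big)>K\varphi(t)\Big\}\wedge\frac\tau2,\\
\zeta^1=\inf\{t\le\tau/2;\ Q_t\le5K\varphi(t)\},\qquad\zeta=\zeta^0\wedge\zeta^1 .
\end{gather*}
The processes $e$ and $e'$ have the same law, which does not depend on $\veps$. Our assumption therefore gives
\begin{equation}\label{zeta0}
\lim_{t\downarrow0}\ \sup_\veps\ \p(\zeta^0\le t)=0 .
\end{equation}
For $t\le\zeta$, the $\d r$-integral in \eqref{zvonkin} has norm at most $2.02K\varphi(t)\le Q_t/2$. The left side of \eqref{zvonkin} has norm between $0.99|Z_t|$ and $1.01|Z_t|$. Hence
\begin{equation}\label{compare}
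Q_t/3\le R_t\le2Q_t,\qquad Q_t\geq5K\varphi(t),\qquad t\le\zeta .
\end{equation}

\textbf{Step 2.} We show that $Q$ grows quickly and seldom falls back.

Write $\d M=\Sigma\,\d(B,\tilde B)$, with a $d\times2d$ matrix $\Sigma$. We have
\[
\d M=P\big(a(X)\,\d B-a(X')\,\d B'\big)+a(X')(P-P')\,\d B' .
\]
So, for each unit vector $\mathbf n\in\R^d$, $|\Sigma^\top\mathbf n|$ differs from $\sqrt\lambda\,|P^\top\mathbf n|$ by at most $CR^{\bar\gamma}$. Since $0.99\le|P^\top\mathbf n|\le1.01$, Young's inequality gives
\[
0.95\lambda-CR^{2\bar\gamma}\le|\Sigma^\top\mathbf n|^2\le1.05\lambda+CR^{2\bar\gamma}.
\]
For $\theta\in[-1/2,1]$, the drift of $Q^\theta$ is $\frac\theta2Q^{\theta-2}W_\theta$, where
\begin{equation}\label{W}
\begin{split}
W_\theta=\|\Sigma\|^2-(2-\theta)\frac{|\Sigma^\top M|^2}{Q^2}
&\geq(0.95\,d-2.5\cdot1.05)\lambda-CR^{2\bar\gamma}\\
&\geq\frac\lambda5-CR^{2\bar\gamma}.
\end{split}
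\end{equation}
The last inequality uses $d\geq3$. For fixed $\veps$, the martingale part of $Q^\theta$ has a bounded integrand.

Let $S_y=\inf\{t;Q_t\geq y\}$. First take $\theta=2-2\gamma$. If $\veps<y\le r_0/2$, then \eqref{compare}, \eqref{W} and Lemma \ref{window} give
\[
y^{2-2\gamma}\geq\E\int_0^{S_y\wedge\zeta}\big(c\,G_t-Cy^{2\bar\gamma-2\gamma}\big)\,\d t\geq\big(c-Cy^{2\bar\gamma-2\gamma}\big)\E[S_y\wedge\zeta]-Cy^2 .
\]
If $y\le\veps$, then $S_y=0$. So, for all $y$ below a threshold independent of $\veps$,
\begin{equation}\label{exit}
\E[S_y\wedge\zeta]\le Cy^{2-2\gamma}.
\end{equation}

Next take $\theta=-1/2$. By \eqref{compare} and \eqref{W}, before $\zeta$ the drift of $Q^{-1/2}$ is at most $C\varphi(t)^{2\bar\gamma-2}Q_t^{-1/2}$. The function $\varphi^{2\bar\gamma-2}$ is integrable on $(0,1/2)$, because $(1+\beta)(2-2\bar\gamma)<1$. The process
\[
Q_{t\wedge\zeta}^{-1/2}\exp\Big(-C\int_0^{t\wedge\zeta}\varphi(r)^{2\bar\gamma-2}\,\d r\Big)
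\]
is a bounded supermartingale, and optional stopping yields
\begin{equation}\label{return}
\E\big[Q_\zeta^{-1/2}\mathbf 1_{\{S_y<\zeta\}}\big]\le Cy^{-1/2},\qquad y>0 .
\end{equation}

\textbf{Step 3.} We show that $Q$ stays above the barrier $5K\varphi$ with probability bounded away from zero.

Let $h_j=2^{-j}$ and $y_j=(h_jj^{-2})^{1+\beta}$. Then
\[
y_j^{2-2\gamma}=h_jj^{-2},\qquad\varphi(h_j)/y_j\le Cj^{-4}.
\]
Suppose that $h_{j+1}<\zeta^1\le h_j$ and $\zeta^1\le\zeta^0$. Then either $S_{y_j}\wedge\zeta>h_{j+1}$, or else $S_{y_j}<\zeta$ and $Q_\zeta\le5K\varphi(h_j)$. For large $j$, Markov's inequality applied to \eqref{exit} and \eqref{return} bounds the probability of each alternative by $Cj^{-2}$. Since $\zeta^1>0$, summation gives, for large $n$,
\[
\p(\zeta\le h_n)\le\p(\zeta^0\le h_n)+C/n .
\]
By \eqref{zeta0} we can fix $n$ so that the right side is at most $1/2$ for all $\veps$. Then \eqref{compare} shows that
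\[
\p\big(R_{h_n}\geq K\varphi(h_n)\big)\geq1/2\qquad\text{for every }\veps\in(0,1).
\]
But $R_{h_n}\to0$ in probability as $\veps\to0$, by \eqref{stable}. This contradiction proves the theorem. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}(b).} On $\{(t_0,t);\,s<t_0<t<T\}\times\Omega$, with the product measure, take the conditional expectation of $u_t$ given
\[
\big(t_0,t,X_t,\Lambda_t,(X,\Lambda)_{\cdot\wedge t_0}\big).
\]
It is a Borel function $\bar F$ of these variables; denote its value by $\bar u_{t_0,t}$. Testing against a countable generating class shows that, for almost every $(t_0,t)$, $\bar u_{t_0,t}$ is a version of $\E[u_t|\F_{t_0},X_t,\Lambda_t]$.

Suppose that the upper limit in (b) is finite. Then $m_\alpha(h)/\varphi(h)\le Ch^{-1}|\log h|^{-2}$ for small $h$, and this bound is integrable at zero. By Tonelli's theorem there are $t_0\in(s,T)$ and $h_*>0$ such that
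\[
\int_0^{h_*}\frac{|u_{t_0+h}-\bar u_{t_0,t_0+h}|}{\varphi(h)}\,\d h<\infty\qquad\text{almost surely}.
\]
As $\varphi$ is increasing, it follows that $\int_{t_0}^{t_0+h}|u_t-\bar u_{t_0,t}|\,\d t=o(\varphi(h))$. Since $\Lambda_t=\Lambda_{t_0}$ on a right neighborhood of $t_0$, this contradicts Theorem \ref{local} with
\[
F(t,y)=\bar F\big(t_0,t,y,\Lambda_{t_0},(X,\Lambda)_{\cdot\wedge t_0}\big).
\]

For the last assertion, fix a rational $t_0\in(s,T)$ and a rational noninteger $\theta>\beta$. Form the Taylor polynomial of degree $\lfloor\theta\rfloor+1$ of $\int_s^\cdot u_r\,\d r$ at $t_0$, computing its coefficients as limits of backward difference quotients with steps $1/n$. Let $F(t)$ be the derivative of this polynomial, or zero if one of the limits does not exist. Then $F$ is $\G_{t_0}$-measurable. If $u$ agrees almost everywhere with a $C^\theta$ function near $t_0$, then
\[
\int_{t_0}^{t_0+h}|u_t-F(t)|\,\d t=O(h^{1+\theta})=o(\varphi(h)).
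\]
By Theorem \ref{local} this has probability zero. A countable union over $t_0$ and $\theta$ completes the proof. \qed

\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}
\renewcommand{\thesection}{\Alph{section}}

The following lemma is a form of the classical Fourier argument for the roughness of lacunary series.

\begin{lemma}\label{weier}
Let $a$ be given by \eqref{a}. There are $c_0,L_0>0$, depending only on $d$ and $\gamma$, such that for all $x,z\in\R^d$ with $0<|z|\le1$ one can find $w\in\R^d$ with
\[
|w|\le L_0|z|,\qquad|a(x+z+w)-a(x+w)|\geq c_0|z|^\gamma .
\]
\end{lemma}

\begin{proof}
Choose $j$ with $|z_j|\geq|z|/\sqrt d$, and $n\geq0$ with $1\le2^n|z_j|<2$. Let $\mathbf e_j$ be the $j$-th basis vector and put
\[
\Psi(r)=a(x+z+2^{-n}r\mathbf e_j)-a(x+2^{-n}r\mathbf e_j),\qquad r\in\R .
\]
Then $|\Psi|\le C|z|^\gamma$. Take a complex Schwartz function $\phi$ such that $v\mapsto\int\e^{\mathrm ivr}\phi(r)\,\d r$ is supported in $(1/2,2)$ and equals $1$ at $v=1$. The frequencies of $\Psi$ are $0$ and $\pm2^{l-n}$, $l\geq0$, so only the frequency $1$ contributes to $\int\Psi\phi$. Thus
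\[
\Big|\int\Psi(r)\phi(r)\,\d r\Big|=\frac\kappa2\,2^{-\gamma n}\big|\e^{\mathrm i2^nz_j}-1\big|\geq\kappa\,2^{-\gamma n}\sin\frac12\geq c|z|^\gamma .
\]
For $L_0$ large, the region $|r|>L_0$ contributes at most $c|z|^\gamma/2$. So $|\Psi(r)|\geq c|z|^\gamma/(2\|\phi\|_{L^1})$ for some $|r|\le L_0$. Since $2^{-n}\le|z|$, the vector $w=2^{-n}r\mathbf e_j$ has the required properties.
\end{proof}

\end{document}
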